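# Gradient flow with identity initialization can fail to learn positive definite linear transformations from nearly isotropic inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deep linear networks $x\mapsto\Theta_L\cdots\Theta_1x$ that start at the identity and are trained with the quadratic loss to match a $d\times d$ matrix $\Phi$, when the input covariance $\Sigma$ need not be the identity. For $\Sigma=I$, Bartlett, Helmbold and Long gave convergence guarantees for targets near the identity and for symmetric positive definite targets. We show that the first guarantee does not need isotropy, while an arbitrarily small anisotropy can destroy the second.

If $\|\Phi-I\|_F$ is at most an absolute constant, gradient descent converges for every $\Sigma$, at the rate of ordinary linear regression. In contrast, for every depth $L\ge3$ there are symmetric positive definite $\Phi$ and $\Sigma$, both with condition number $1+O(1/\sqrt d)$, for which gradient flow never learns $\Phi$. Failure with condition numbers tending to one is impossible for $L=2$, and it is impossible in fixed dimension for targets of norm at least one. The cause is topological: each learned direction slightly rotates the unlearned ones, and these rotations can add up to a full turn.

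## 1 Introduction

Hardt and Ma (2017) proposed deep linear networks with near-identity layers as a model of residual networks. Bartlett, Helmbold and Long (2018) analyzed gradient descent in this model, starting from $\Theta_1=\dots=\Theta_L=I$. They proved convergence for targets close to $I$ and for symmetric positive definite targets, and non-convergence for symmetric targets with a negative eigenvalue. Among symmetric targets, positivity thus decides the outcome.

That analysis takes the inputs to be exactly isotropic. This paper asks how much isotropy is needed. Whitening does not settle the question, because it replaces $\Phi$ by $\Phi\Sigma^{1/2}$, which is in general neither symmetric nor close to $I$. The question arises even for an isotropic distribution, since a sample covariance is only approximately the identity.

For targets near the identity, no isotropy is needed. We show that gradient descent learns every $\Phi$ with $\|\Phi-I\|_F\le1/200$, whatever the depth, the dimension and the condition number $\kappa$ of $\Sigma$ (Section 3). For positive definite targets, a small anisotropy is harmless when $L=2$. At larger depths it is harmless if it is small as a function of the dimension and depth (Section 4).

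Our main result is that the dependence on the dimension cannot be removed (Section 5). For every $L\ge3$ and all large $d$, there are a diagonal matrix $\Phi_0$, a scale $M$ and a covariance $\Sigma$ with
$$\|\Phi_0-I\|_2,\ \|\Sigma-I\|_2=O(1/\sqrt d)$$
such that, on the target $M\Phi_0$, the loss of gradient flow stays at least $M^2/4$ forever. The same holds for the discrete algorithm that follows each gradient step by a balanced refactorization.

When $M$ is large, the network learns one singular direction at a time. We arrange that, while a direction is being learned, its left and right singular vectors trace closed curves on the sphere. An anisotropy of size $\varepsilon$ makes the enclosed areas differ by order $\varepsilon^2$. For $L\ge3$, the unlearned directions are too slow to react and are carried along by parallel transport. After order $1/\varepsilon^2$ directions, two of them have been twisted through a full turn. The trajectory from $I$ to $\Phi$ is then not homotopic, among invertible matrices, to the trajectory for a diagonal covariance. For some covariance between the two, training must fail.

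**Related work.** Zou, Long and Gu (2020) and Sander, Ablin and Peyré (2022) treat general covariances. For the network studied here, they require initial loss $O(\lambda_{\min}(\Sigma)^2/\lambda_{\max}(\Sigma))$, which covers a Frobenius ball of targets of radius $O(1/\kappa)$. The deficiency margin argument of Arora et al. (2019a), adapted to general $\Sigma$, gives radius $O(1/\sqrt\kappa)$. Our radius does not depend on $\kappa$. Marion and Chizat (2024) treat random residual initializations with small initial loss. Zhang and Peyré (2026) treat residual networks with factored blocks, assuming a bound on the weights along the trajectory.

The failures of balanced networks known to us come from a sign. It is the sign of an eigenvalue in Bartlett et al. (2018), and the sign of the determinant in Razin and Cohen (2020) and Luo et al. (2025). In our example, the target is nearly a positive multiple of the initial hypothesis, and the obstruction comes from the fundamental group. Results for almost every initialization, such as those of Bah et al. (2022), do not decide what happens at the identity.

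We use the end-to-end and singular value equations of Arora et al. (2018, 2019b). The picture of learning one direction at a time is due to Saxe et al. (2014), Gidel et al. (2019), Li et al. (2021) and Jacot et al. (2021). We prove the version that we need, which also tracks the unlearned directions. Our area computation is a spherical form of the classical formula for the area between the two tracks of a bicycle (see Foote et al., 2013).

## 2 Preliminaries

### 2.1 Setting

Let $\Sigma=\mathbb EXX^\top$ be positive definite, and let $\Phi$ be the least squares matrix. Throughout, $L\ge2$. Write $\Theta_{i:j}=\Theta_j\cdots\Theta_i$ and $W=\Theta_{1:L}$. The excess loss and its negative gradient with respect to $W$ are
$$\ell=\tfrac12\|(W-\Phi)\Sigma^{1/2}\|_F^2,\qquad G=(\Phi-W)\Sigma .$$
*Gradient descent* and *gradient flow* start at $\Theta_i=I$ and follow, respectively,
$$\Theta_i\leftarrow\Theta_i+\eta\,\Theta_{i+1:L}^\top G\,\Theta_{1:i-1}^\top,\qquad \dot\Theta_i=\Theta_{i+1:L}^\top G\,\Theta_{1:i-1}^\top .$$
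We write $\ell(t)$ for the loss at step or time $t$. Layers are *balanced* if $\Theta_{i+1}^\top\Theta_{i+1}=\Theta_i\Theta_i^\top$ for all $i<L$. We set $p=1-2/L$.

### 2.2 Tools and background

**Lemma 1** (Arora et al., 2018, 2019b). *Gradient flow keeps the layers balanced, and*
$$\dot W=\mathcal A_W(G):=\sum_{a=1}^L(WW^\top)^{(L-a)/L}\,G\,(W^\top W)^{(a-1)/L}.\tag1$$
*There is an analytic singular value decomposition $W=U\operatorname{diag}(\sigma)V^\top=\sum_i\sigma_iu_iv_i^\top$. With $G_{ij}=u_i^\top Gv_j$, and for $\sigma_i\ne\sigma_j$,*
$$\dot\sigma_i=L\sigma_i^{1+p}G_{ii},\qquad u_j\cdot\dot u_i=\frac{\sigma_iG_{ji}+\sigma_jG_{ij}}{\sigma_i^{2/L}-\sigma_j^{2/L}},\qquad v_j\cdot\dot v_i=\frac{\sigma_iG_{ij}+\sigma_jG_{ji}}{\sigma_i^{2/L}-\sigma_j^{2/L}} .\tag2$$

Since the loss does not increase, the flow is bounded and exists for all time. By (2), $W$ stays invertible. Differentiating the decomposition also gives, for the polar factor $Q=UV^\top$,
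$$u_i^\top\dot Qv_j=\frac{u_i^\top\dot Wv_j-u_j^\top\dot Wv_i}{\sigma_i+\sigma_j}=\frac{\sum_{a=1}^L\sigma_i^{2(L-a)/L}\sigma_j^{2(a-1)/L}}{\sigma_i+\sigma_j}\,(G_{ij}-G_{ji}).\tag3$$

**Lemma 2** (D'Acunto and Kurdyka, 2021). *A gradient trajectory of a polynomial that stays in a ball of radius $r$ has length at most $r$ times a constant depending only on the degree and the number of variables.*

For $d\ge3$, the group $GL^+(d)$ of matrices with positive determinant retracts onto $SO(d)$ through the polar factor. Its fundamental group is $\mathbb Z/2$, generated by a full rotation of a plane.

Given a path $u$ of finite length on the unit sphere, *transport along $u$* moves an orthogonal matrix $U$ by
$$dU=(du\,u^\top-u\,du^\top)U.\tag4$$
Suppose that $u$ is a loop based at $e_i$, lies in the open hemisphere around $e_i$ in $\operatorname{span}(e_i,e_j,e_l)$, and encloses signed area $\theta$. By the Gauss–Bonnet theorem, transport multiplies $U$ on the left by the rotation through $\theta$ of the $(e_j,e_l)$-plane. Shrinking the loop shows that the path of $U$ is homotopic, with fixed endpoints, to the uniform rotation through $\theta$.

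## 3 Targets near the identity

### 3.1 Upper bound

**Theorem 1.** *Let $\Sigma$ have condition number $\kappa$, and suppose that*
$$\rho:=\min\{\|\Phi-I\|_F,\ (1+\log_2\kappa)\|\Phi-I\|_2\}\le1/200 .$$
*If $\eta\le1/(2L\|\Sigma\|_2)$, then gradient descent satisfies, for all $t$ and $i$,*
$$\|\Theta_i^{(t)}-I\|_2\le10\rho/L,\qquad \ell(t)\le\big(1-\eta L\lambda_{\min}(\Sigma)/2\big)^t\,\ell(0).$$

With the largest allowed step size, every $4\kappa$ steps reduce the loss by a factor of $e$.

### 3.2 Proof of Theorem 1

We bound the total movement separately at each scale of $\Sigma$. For $1\le a\le1+\log_2\kappa$, let $P_a$ be the spectral projector of $\Sigma/\lambda_{\min}(\Sigma)$ for the interval $[2^{a-1},2^a)$. For a matrix $X$, let $[X]$ have entries $\|P_aXP_b\|_2$. Entrywise, $[X+Y]\le[X]+[Y]$ and $[XY]\le[X][Y]$. Also $\|X\|_2\le\|[X]\|_2$ and $\|[\Phi-I]\|_2\le\rho$.

Put
$$E_t=\Phi-W^{(t)},\qquad \Lambda_t=\eta LE_t\Sigma,\qquad A_t=\sum_{s<t}[\Lambda_s].$$
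Let $B_t$ be the entrywise maximum of the matrices $L[\Theta_i^{(s)}-I]$ and their transposes, over all $i$ and all $s\le t$. The update gives
$$B_{t+1}\le e^{B_t}(A_{t+1}+A_{t+1}^\top)e^{B_t}.\tag5$$
Changing the layers one at a time,
$$W^{(s+1)}-W^{(s)}=\frac1L\sum_i\Theta^{(s+1)}_{i+1:L}(\Theta^{(s)}_{i+1:L})^\top\Lambda_s(\Theta^{(s)}_{1:i-1})^\top\Theta^{(s)}_{1:i-1}.$$
Hence $E_{s+1}=E_s(I-\eta L\Sigma)+F_s$, where $[F_s]\le e^{2B_t}[\Lambda_s]e^{2B_t}-[\Lambda_s]$ for $s<t$.

The eigenvalues belonging to one projector differ by at most a factor of two, so
$$\sum_{s\ge0}\|\eta L\Sigma(I-\eta L\Sigma)^sP_b\|_2\le2 .$$
Unrolling the recurrence for $E_s$ therefore yields
$$A_{t+1}\le2\big([E_0]+e^{2B_t}A_te^{2B_t}-A_t\big).\tag6$$

We claim that $\|A_t\|_2\le4\rho$ and $\|B_t\|_2\le10\rho$. Both matrices vanish at $t=0$. If the claim holds at $t$, then $e^{4\|B_t\|_2}-1\le1/4$. So (6) gives $\|A_{t+1}\|_2\le4\rho$, and (5) gives $\|B_{t+1}\|_2\le8e^{1/10}\rho\le10\rho$.

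The claim bounds the layers, and it implies $\|F_t\|_F\le\|\Lambda_t\|_F/4$. Expanding the quadratic loss,
$$\ell(t+1)\le\ell(t)-\eta L\Big(\frac34-\frac{25}{32}\eta L\|\Sigma\|_2\Big)\|E_t\Sigma\|_F^2\le\ell(t)-\frac{\eta L}4\|E_t\Sigma\|_F^2 .$$
Since $\|E_t\Sigma\|_F^2\ge2\lambda_{\min}(\Sigma)\ell(t)$, the theorem follows. ∎

## 4 Symmetric positive definite targets

If a symmetric positive definite $\Phi$ commutes with $\Sigma$, the flow splits into scalar equations and converges at every depth and scale. The next theorem does not assume commutation.

**Theorem 2.** *Let $\Phi$ be symmetric with least eigenvalue $\gamma>0$. Put $K=\max\{1,\|\Phi\|_2\}/\gamma$ and $\delta=\|\Sigma-I\|_2$. There is a $c(d,L)>0$ such that, if either*

*(a) $L=2$ and $\delta\le1/(20K^2)$, or*

*(b) $\delta\le c(d,L)/K^3$,*

*then gradient flow satisfies $\ell(t)\le\ell(0)\exp(-L\min\{1,\gamma/3\}^2t)$.*

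When $\|\Phi\|_2\ge1$, the quantity $K$ is the condition number of $\Phi$, so the hypotheses do not involve the scale of the target.

### 4.1 Proof of Theorem 2

We may assume $\delta\le1/(4K)$. Since $G_{ii}=u_i^\top\Phi\Sigma v_i-\sigma_iv_i^\top\Sigma v_i$, equation (2) gives $\|W\|_2\le2\gamma K$.

It suffices to show that
$$\|Q(t)-I\|_2\le1/(4K)\quad\text{for all }t.\tag7$$
Indeed, $u_i=Qv_i$, so (7) implies $u_i^\top\Phi\Sigma v_i\ge\gamma/2$. Then (2) gives $\sigma_i\ge\min\{1,\gamma/3\}$, and the rate follows from
$$\dot\ell=-\langle G,\mathcal A_W(G)\rangle\le-L\sigma_{\min}(W)^{1+p}\|G\|_F^2 .$$

Write $\Delta=\Sigma-I$. In case (a), equation (3) reads $Q^\top\dot Q=Q^\top G-G^\top Q$. Follow an analytic eigenvalue $e^{i\theta}$ of $Q$, with unit eigenvector $z$. Because $Q^\top W$ is symmetric,
$$\dot\theta=2\operatorname{Im}z^*Q^\top Gz=-2\sin\theta\;z^*\Phi z+2\operatorname{Im}z^*Q^\top(\Phi-W)\Delta z .$$
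The last term has magnitude at most $6\delta\gamma K<2\gamma\sin(1/(4K))$. So $|\theta|$ never reaches $1/(4K)$, which proves (7).

In case (b), equation (3) shows that $\langle\dot Q,G\rangle\ge0$, that $\langle\dot Q,W\rangle=0$, and that $\|W^\top\dot Q\|_F\le2\|\dot W\|_F$. Therefore
$$\frac d{dt}\langle Q,\Phi\Sigma\rangle=\langle\dot Q,G\rangle+\langle\dot Q,W\Delta\rangle\ge-2\sqrt d\,\delta\,\|\dot W\|_F .$$
Each layer has operator norm at most $(2\gamma K)^{1/L}$. Lemma 2, applied to the layers, thus gives $\int_0^\infty\|\dot W\|_F\,dt\le C(d,L)\gamma K$. It follows that
$$\frac\gamma2\|Q-I\|_F^2\le\langle I-Q,\Phi\rangle\le2\sqrt d\,\delta\,C(d,L)\gamma K+2d\delta\gamma K .$$
This implies (7) if $c(d,L)$ is small enough. ∎

## 5 Failure

**Theorem 3.** *There are absolute constants $c_1$ and $d_0$ with the following property. For all $L\ge3$ and $d\ge d_0$, there is a diagonal $\Phi_0$ with $\|\Phi_0-I\|_2\le c_1/\sqrt d$ such that, for every sufficiently large $M$, some covariance with $\|\Sigma-I\|_2\le c_1/\sqrt d$ makes gradient flow on the target $M\Phi_0$ satisfy*
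$$\ell(t)\ge M^2/4\quad\text{for all }t\ge0 .$$

The *step-and-balance* algorithm starts at the identity and, after each gradient step, replaces the layers by balanced layers with the same product. Its update is that of the power projection algorithm of Bartlett et al. (2018), without the projection.

**Theorem 4.** *Fix a target $M\Phi_0$ as in Theorem 3, and let $\eta$ be sufficiently small.*

*(a) For some $\Sigma$ with $\|\Sigma-I\|_2\le c_1/\sqrt d$, step-and-balance has $\ell(t)\ge M^2/4$ for all $t$.*

*(b) For the covariance in Theorem 3, gradient descent has $\ell(t)\ge M^2/8$ for $\Omega(\eta^{-1}\log(1/\eta))$ steps. The implied constant depends on the instance.*

If $W(t)$ solves (1) for the target $\Phi_0$, then $MW(M^{1+p}t)$ solves it for $M\Phi_0$. In Sections 5.1–5.4 we therefore take the target to be $\Phi=\Phi_0$ and start from $W(0)=\alpha I$, where $\alpha=1/M$.

### 5.1 The winding class

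Let $\ell_*=\frac12\lambda_{\min}(\Phi\Sigma\Phi)$. The set $\{W:\ell<\ell_*\}$ is convex and contains $\Phi$. Its members are invertible, because they satisfy $\|(W-\Phi)\Sigma^{1/2}\|_2<\sigma_{\min}(\Phi\Sigma^{1/2})$.

**Definition 1.** Suppose that $\ell(t)<\ell_*$ for some $t$. Follow $W$ from time $0$ to time $t$, then the segment to $\Phi$, then the segment back to $\alpha I$. The class of this loop in $\pi_1(GL^+(d))$ is the *winding class* of $\Sigma$.

The flow never leaves the convex set above, so the class does not depend on $t$.

**Lemma 3.** *If two covariances have different winding classes, then some $\Sigma$ on the segment between them has $\ell(t)\ge\ell_*$ for all $t$.*

*Proof.* On a bounded time interval, the flow depends continuously on $\Sigma$. The class is therefore defined on an open set and is locally constant there. If it were defined on the whole segment, it would be constant. ∎

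We will take
$$S=\operatorname{diag}(s_1,\dots,s_d),\qquad 1\le s_1<\dots<s_d\le1+4\varepsilon,\qquad \Phi=S^{-1},$$
where $\varepsilon\le1/100$ is smaller than a suitable absolute constant. For $\Sigma=S$, the matrix $W$ stays positive diagonal and converges to $\Phi$, so the class is trivial. It remains to find a nearby covariance whose class is nontrivial.

### 5.2 Learning one direction

Let $\Sigma=S$, so that $\Phi\Sigma=I$. For a rank-one matrix $W=\sigma uv^\top$, and in the time variable $d\tau=\sigma^pdt$, equations (2) become
$$\sigma'=L\sigma(u\cdot v-\sigma\bar s),\qquad u'=v-(u\cdot v)u,\qquad v'=u-(u\cdot v)v-\sigma(S-\bar sI)v,\tag8$$
where $\bar s=v^\top Sv$.

For each unit vector $b$, the point $(0,b,b)$ is an equilibrium. The linearization there has a simple eigenvalue $L$, and its other eigenvalues are $0$ and $-2$. By the unstable manifold theorem, up to a time shift, exactly one solution with $\sigma>0$ approaches this point exponentially as $\tau\to-\infty$. We call it the *orbit of $b$*. By uniqueness, its $u$ and $v$ vanish outside the support of $b$.

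**Lemma 4.** *(a) Let $k$ be the first index in the support of $b$. The orbit of $b$ has finite length, satisfies $u\cdot v>0$ and $\sigma\le1/s_k$, and converges to $(1/s_k,e_k,e_k)$ or $(1/s_k,-e_k,-e_k)$ according to the sign of $b\cdot e_k$.*

*(b) Let $b=(e_i+e_j+e_l)/\sqrt3$, where $s_i\le1+\varepsilon$, $s_j=1+2\varepsilon$ and $s_l=1+3\varepsilon$. Close the curves $u$ and $v$ into loops by prefixing the short arc from $e_i$ to $b$. The loops lie in the open hemisphere around $e_i$. Their signed areas $\theta,\tilde\theta$ satisfy*
$$c\varepsilon^2\le|\theta-\tilde\theta|\le C\varepsilon^2$$
*for absolute constants $c,C>0$, and the sign of $\theta-\tilde\theta$ does not depend on $s_i$.*

*Proof.* In this proof, subscripts on $u$ and $v$ denote coordinates, and all indices lie in the support of $b$. After flipping coordinates, we may assume that $b$ is positive on its support.

Each pair $(u_i,v_i)$ solves a linear system with positive off-diagonal coefficients, so it stays positive. Since $\bar s\ge s_k$, we have $\sigma\le1/s_k\le1$. The ratios $r_i=u_i/v_i$ tend to $1$ as $\tau\to-\infty$ and satisfy
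$$r_i'=1-r_i^2+\sigma(s_i-\bar s)r_i .\tag9$$
The interval $[1-4\varepsilon,1+4\varepsilon]$ is invariant for (9). Hence $u\cdot v=\sum_ir_iv_i^2\ge1-4\varepsilon$.

It follows that $\sigma$ increases while $\sigma\le1-8\varepsilon$. Thus $\sigma(\tau_1)\le\sigma(\tau_2)/(1-8\varepsilon)$ whenever $\tau_1\le\tau_2$. Shift time so that $\sigma(0)=1/2$. Then $\sigma\le e^\tau$ for $\tau\le0$, and $1/2\le\sigma\le1$ for $\tau\ge0$.

By (9), the divided differences $q_{ij}=(r_j-r_i)/(s_j-s_i)$ satisfy
$$q_{ij}'=-\big(r_i+r_j-\sigma(s_i-\bar s)\big)q_{ij}+\sigma r_j,\qquad q_{ij}(-\infty)=0 .$$
The damping coefficient is within $12\varepsilon$ of $2$. Variation of constants gives $0<q_{ij}\le2\sigma/3$ for all $\tau$, and $q_{ij}\ge c$ for $\tau\ge1$. Moreover,
$$\Big(\log\frac{u_j}{u_i}\Big)'=-\frac{(s_j-s_i)\,q_{ij}}{r_ir_j}.\tag{10}$$
So $u$ and $v$ converge exponentially to $e_k$, and then $\sigma\to1/s_k$. This proves (a).

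For (b), consider the second divided difference $w=(q_{jl}-q_{ij})/(s_l-s_i)$. It satisfies
$$w'=-\big(r_i+r_l-\sigma(s_i-\bar s)\big)w+q_{jl}(\sigma-q_{ij}),\qquad w(-\infty)=0 .$$
Since $\sigma-q_{ij}\ge\sigma/3$, we get $0<w\le C$ for all $\tau$, and $w\ge c$ for $\tau\ge2$. In the coordinates $(i,j,l)$,
$$\det(u,v,Sv)=v_iv_jv_l\,w\,(s_j-s_i)(s_l-s_i)(s_l-s_j)>0 .$$
The product of the three differences lies between $2\varepsilon^3$ and $6\varepsilon^3$. By (10), $v_iv_jv_l\ge c$ for $\tau\le1/\varepsilon$, and $v_iv_jv_l\le Ce^{-c\varepsilon\tau}$ for $\tau\ge0$. Consequently
$$c\varepsilon^2\le\int_{-\infty}^\infty\sigma\det(u,v,Sv)\,d\tau\le C\varepsilon^2.\tag{11}$$

By Stokes' theorem, $\theta-\tilde\theta$ is, up to a fixed sign, the area swept by the arc from $u$ to $v$. Parametrize this arc by normalizing $x=(1-a)u+av$, for $a\in[0,1]$. Because $u'\in\operatorname{span}(u,v)$, the area element is
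$$\frac{\det(x,\partial_ax,\partial_\tau x)}{\|x\|^3}=\frac{a\det(u,v,v')}{\|x\|^3}=-\frac{a\,\sigma\det(u,v,Sv)}{\|x\|^3}.$$
It has constant sign, and $1/2\le\|x\|\le1$. Now (11) gives (b). ∎

### 5.3 Learning the directions in turn

At $\Sigma=S$, all singular values of $\Phi\Sigma$ are tied. A small perturbation can break the ties so that each direction emerges along a prescribed vector.

For $\Sigma$ near $S$, let $\Pi_k$ be the projector onto the top $k-1$ eigenvectors of $\Phi\Sigma\Phi$. The best hypothesis of rank $k-1$ is $\Pi_k\Phi$. The value of $G$ there, and its symmetric dilation, are
$$C_k=(I-\Pi_k)\Phi\Sigma,\qquad \mathbf C_k=\begin{pmatrix}0&C_k\\C_k^\top&0\end{pmatrix}.$$

Let $d=2m$. For $k<m$, let $b_k$ be a unit vector supported on $\{k,\dots,m\}$ with $b_k\cdot e_k\neq0$. For $k\ge m$, let $b_k=e_k$. Put $\mathcal P_k=\operatorname{span}(e_k,b_k)$ and $T=1/(L-2)$. The next lemma is proved in Appendix A.

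**Lemma 5.** *There are covariances $\Sigma_n\to S$ with the following properties as $n\to\infty$.*

*(a) The solution of $\dot Z=\mathcal A_Z(\Phi\Sigma_n)$ with $Z(0)=I$ exists on $[0,T]$, and its polar factor tends to $I$ uniformly there. The matrix $Z(T)$ has a singular value decomposition with $U,V\to I$ and $\sigma_{j+1}/\sigma_j\to0$ for all $j<d$.*

*(b) For each $k$, the top eigenvalue of $\mathbf C_k$ is simple, with an eigenvector tending to $(b_k,b_k)$. Also, $\mathbf C_k$ has an invariant subspace tending to $\mathcal P_k\times\mathcal P_k$.*

Let $g_n\in(0,1]$ be a lower bound, over all $k$, on the gap below the top eigenvalue of $\mathbf C_k$. Let $W_n$ be a solution of (1) with covariance $\Sigma_n$. Write $\Phi_{<k}$ for $\Phi$ with all but its first $k-1$ diagonal entries set to zero.

**Definition 2.** The sequence $W_n(t_n)$ is *at stage $k$ with frames $(U^0,V^0)$* if its ordered singular value decompositions satisfy
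$$(U,V)\to(U^0,V^0),\qquad\sum_{i<k}\sigma_iu_iv_i^\top\to\Phi_{<k},\qquad\frac{\sigma_{j+1}}{\sigma_j}\to0\ \ (j\ge k),\qquad g_n\log\frac1{\sigma_k}\to\infty .$$
For $k=d+1$, only the first two conditions apply.

The following lemma is proved in Appendix B.

**Lemma 6.** *Let $W_n(t_n)$ be at stage $k\le d$ with frames $(U^0,V^0)$, whose $k$th columns are $u^0,v^0$. Suppose that $u^0,v^0\in\mathcal P_k$, that $u^0\cdot v^0>0$, and that $(u^0+v^0)\cdot b>0$ for some $b\in\{b_k,-b_k\}$.*

*Then, along a subsequence, $W_n$ is at stage $k+1$ at later times $t_n'$. After reparametrization, the frames on $[t_n,t'_n]$ converge uniformly to the transports of $U^0$ and $V^0$ along paths $u$ and $v$. The pair $(u,v)$ first moves from $(u^0,v^0)$ to $(b,b)$, with $u,v\in\mathcal P_k\setminus\{-b\}$ and $u\cdot v>0$. It then follows the orbit of $b$.*

### 5.4 Proof of Theorem 3

**Parameters.** Take a strictly increasing sequence $a_1,a_2,\dots$ in $[1,1+\varepsilon]$. Let $\theta_k,\tilde\theta_k$ be the areas in Lemma 4(b) for the values $(a_k,1+2\varepsilon,1+3\varepsilon)$. Let $N$ be the least integer for which the sums $\vartheta=\sum_{k\le N}\theta_k$ and $\tilde\vartheta=\sum_{k\le N}\tilde\theta_k$ differ by at least $2\pi$. By Lemma 4(b),
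$$N=O(\varepsilon^{-2}),\qquad 2\pi\le|\vartheta-\tilde\vartheta|\le2\pi+1.\tag{12}$$

Put $m=N+2$ and, for now, $d=2m$. Let $s_k=a_k$ for $k\le N$, let $s_{N+1}=1+2\varepsilon$ and $s_{N+2}=1+3\varepsilon$, and choose the remaining $s_k$ increasing in $(1+3\varepsilon,1+4\varepsilon]$.

Let $R(\theta)$ be the rotation through $\theta$ of the $(e_{N+1},e_{N+2})$-plane. Set
$$b_k=\frac{e_k+e_{N+1}+e_{N+2}}{\sqrt3}\quad(k\le N),\qquad b_{N+1}=\frac{e_{N+1}\pm e_{N+2}}{\sqrt2}.$$
The vector $(R(\vartheta)+R(\tilde\vartheta))e_{N+1}$ is nonzero by (12), and we choose the sign so that $b_{N+1}$ is not orthogonal to it. Take $\Sigma_n$ from Lemma 5.

**Reaching stage 1.** If $W(0)=\alpha I$, then $Z(t)=W(\alpha^{-p}t)/\alpha$ solves
$$\dot Z=\mathcal A_Z(\Phi\Sigma_n-\alpha Z\Sigma_n).$$
For fixed $n$, as $\alpha\to0$, this converges on $[0,T]$ to the solution in Lemma 5(a). So there are thresholds $\bar\alpha_n>0$ with the following property. For any choice of $\alpha_n\le\bar\alpha_n$, the sequence $W_n(\alpha_n^{-p}T)$ is at stage 1 with frames $(I,I)$, and the polar factor tends to $I$ uniformly up to that time.

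We now apply Lemma 6 for $k=1,\dots,d$, passing to subsequences, and follow the limiting frames.

**Stages $1$ to $N$.** At the start of stage $k\le N$, the frames are $R(\sum_{i<k}\theta_i)$ and $R(\sum_{i<k}\tilde\theta_i)$, so $u^0=v^0=e_k$. The first parts of the paths $u$ and $v$ lie in a great circle with a point removed. Transport along them is therefore homotopic, with fixed endpoints, to transport along the short arc from $e_k$ to $b_k$.

By Lemma 4(b) and Section 2.2, the two frame paths during this stage are homotopic to rotations through $\theta_k$ and $\tilde\theta_k$. The first $N$ stages together are thus homotopic to rotations through $\vartheta$ and $\tilde\vartheta$.

**The remaining stages.** At stage $N+1$, the hypotheses of Lemma 6 hold by (12) and the choice of $b_{N+1}$. Both paths stay in the $(e_{N+1},e_{N+2})$-plane. So the frames are $R(\psi)$ and $R(\tilde\psi)$, for continuous angles that start at $\vartheta$ and $\tilde\vartheta$.

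Throughout this stage, $\cos(\psi-\tilde\psi)=u\cdot v>0$, and at its end $u=v=\pm e_{N+1}$. By (12), the final value of $\psi-\tilde\psi$ is $\pm2\pi$. In every later stage, $u^0=v^0=\pm e_k$ and $\mathcal P_k$ is a line, so the frames do not move.

**Conclusion.** At stage $d+1$ we have $W_n\to\Phi$, so the winding class is defined for large $n$. The limiting path of polar factors $UV^\top$ is homotopic to a rotation through $\pm2\pi$. Hence the class is nontrivial along a subsequence.

This holds for every choice of $\alpha_n\le\bar\alpha_n$. There must therefore be arbitrarily large $n$ for which the class is defined and nontrivial for all $\alpha\le\bar\alpha_n$; otherwise we could choose a counterexample $\alpha_n$ for each large $n$. Fix such an $n$ with $\|\Sigma_n-S\|_2\le\varepsilon$.

For each $\alpha\le\bar\alpha_n$, Lemma 3 gives a covariance $\Sigma$ between $S$ and $\Sigma_n$ with $\ell(t)\ge\ell_*\ge1/4$ for all $t$. It satisfies $\|\Sigma-I\|_2\le5\varepsilon$, and $\|\Phi-I\|_2\le4\varepsilon$. Undoing the scaling multiplies the loss by $M^2$.

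Finally, given a large dimension $d$, take $\varepsilon$ to be a constant multiple of $1/\sqrt d$ such that $2m\le d$. Extend $\Phi_0$ and $\Sigma$ by identity blocks. The added coordinates evolve independently and can only add to the loss. ∎

### 5.5 Proof of Theorem 4

We return to the original scaling, and restrict $\Sigma$ to the segment from $S$ to $\Sigma_n$.

Two balanced factorizations of an invertible $W$ differ by orthogonal changes of basis in the hidden layers. So one round of step-and-balance is a smooth map
$$F_\eta(W)=W+\eta\mathcal A_W(G)+O(\eta^2)$$
on invertible matrices.

On the set $\{\ell\le\ell(0)\}$, balanced layers are uniformly bounded. For $i<L$, balancedness gives $\Theta_{i+1}^\top=\Theta_iO_i$ with $O_i$ orthogonal, so the gradient for layer $i$ is $\Theta_i$ times a bounded matrix. Similarly, the gradient for layer $L$ is a bounded matrix times $\Theta_L$. Hence, for small $\eta$ and all $\eta'\le\eta$, the matrix $F_{\eta'}(W)$ is invertible. Its loss is at most that of $W$, because the Hessian in the layers is bounded.

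Join consecutive iterates by letting $\eta'$ run from $0$ to $\eta$. This gives a path in $GL^+(d)$ that depends continuously on $\Sigma$, so Definition 1 and Lemma 3 apply to the iterates. At the two ends of the segment, the flow reaches $\{\ell<\ell_*\}$ in finite time. For small $\eta$, the discrete paths approximate these two trajectories and have the same winding classes. Lemma 3 gives (a).

For (b), the flow in Theorem 3 is bounded. By Gronwall's inequality, step $t$ of gradient descent is within $C\eta e^{C\eta t}$ of the flow at time $\eta t$, as long as this bound is at most $1$. The bound tends to zero for $t\le\log(1/\eta)/(2C\eta)$. ∎

The failing covariance is found by connectedness, and we do not claim that failure occurs on an open set. By continuity, however, nearby covariances require arbitrarily long training. Our scale $M$ is not quantified and depends on $L$ and $d$, so we do not claim the condition $L=\Omega(\log M)$ that appears in the discrete-time bound of Bartlett et al. (2018). We leave open whether plain gradient descent with a fixed small step can fail forever, and how $c(d,L)$ in Theorem 2 truly depends on $d$.

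## A Proof of Lemma 5

Fix a large $n$. We first construct a block diagonal covariance $\Sigma^0$ that gives (a), and then perturb it to obtain (b).

**Separating the singular values.** For $1\le j\le m$, put $\beta_j=n^{j-m-1}$. On the coordinates $(j,m+j)$, let $\Sigma^0$ have the block
$$\nu_j\begin{pmatrix}s_j&c_j\\c_j&(1-\beta_j)s_{m+j}\end{pmatrix}.$$
Here $c_j>0$ is small, and $\nu_j>0$ is chosen so that the corresponding block $B_j$ of $\Phi\Sigma^0$ has operator norm $1$. As $c_j\to0$, we have $B_j\to\operatorname{diag}(1,1-\beta_j)$. Since $s_j\ne s_{m+j}$, the block $B_j$ is not symmetric.

The equation for $Z$ splits into blocks. Consider one block, with singular values $\sigma_1,\sigma_2$. By (2),
$$\frac d{dt}\sigma_i^{-p}=-\frac{u_i^\top B_jv_i}{T}\ge-\frac1T .$$
The inequality is strict at $t=0$. Otherwise $u_i=v_i$ would be a common eigenvector of $B_j$ and $B_j^\top$, which would make the $2\times2$ matrix $B_j$ symmetric. Thus $\sigma_i^{-p}$ is bounded away from zero up to time $T$, and the solution exists on $[0,T]$.

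The functions $\sigma_i^{-p}$ are $(1/T)$-Lipschitz. As $c_j\to0$, they therefore converge uniformly on $[0,T]$ to $1-t/T$ and $1-(1-\beta_j)t/T$. In particular,
$$\sigma_1(T)\to\infty,\qquad\sigma_2(T)\to\beta_j^{-1/p},$$
and $\sigma_1>\sigma_2$ on $[T/2,T]$ for small $c_j$.

On $[0,T/2]$, the block converges to a positive diagonal solution. On $[T/2,T]$, let $a$ and $\tilde a$ be the angles of $u_1$ and $v_1$ from the top singular vectors of $B_j$. Let $\varsigma<1$ be the second singular value of $B_j$. Equations (2) give
$$\frac d{dt}(a\pm\tilde a)=-\frac{(\sigma_1\pm\sigma_2)(1\mp\varsigma)}{\sigma_1^{2/L}-\sigma_2^{2/L}}\sin(a\pm\tilde a).$$
The angles tend to zero at time $T/2$, and hence uniformly on $[T/2,T]$.

Now choose $c_m,c_{m-1},\dots,c_1$ in this order, each sufficiently small. The singular values of $Z(T)$, listed by coordinate, then have consecutive ratios at most $2/n$. Its singular frames, and the polar factor on all of $[0,T]$, are within $1/n$ of $I$. This gives (a), which persists under any sufficiently small further perturbation.

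**The matrices $C_k$ at $\Sigma^0$.** When all $c_j$ vanish, $\Phi\Sigma^0\Phi$ is diagonal with strictly decreasing entries. For small $c_j$, the projector $\Pi_k$ is thus block diagonal and close to the projector onto the first $k-1$ coordinates.

For $k>m$, it follows that $C_k$ has a simple top singular value near $1-\beta_{k-m}$, with singular vectors near $e_k$. If $(x,y)$ is an eigenvector of $\mathbf C_k$, then so is $(x,-y)$. This gives (b) for $k>m$, and it also persists under small perturbations.

Let $(x_j,y_j)$ be the top singular pair of $B_j$, embedded in $\mathbb R^d$. We may assume that it is within $1/n$ of $(e_j,e_j)$. For $k\le m$, the projector $\Pi_k$ vanishes on the blocks $j\ge k$. Hence the top eigenvalue of $\mathbf C_k$ is exactly $1$, with eigenspace spanned by the vectors $(x_j,y_j)$ for $k\le j\le m$.

**Breaking the ties.** For $j\le m$, regard $b_j$ as a vector in $\mathbb R^m$, and put
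$$h_j=2(b_j\cdot e_j)b_j-e_j,\qquad H_j=e_jh_j^\top+h_je_j^\top .$$
The nonzero eigenvalues of $H_j$ are simple, and their eigenvectors span $\mathcal P_j$. The top eigenvalue is $2(b_j\cdot e_j)^2>0$, with eigenvector $b_j$.

For small $\lambda>0$, let $\lambda_j=\lambda^{1+j/(m+1)}$ and $H=\sum_j\lambda_jH_j$. Choose a symmetric matrix $\Gamma$, supported on the first $m$ coordinates, such that
$$\tfrac12\big(x_i^\top\Phi\Gamma y_j+x_j^\top\Phi\Gamma y_i\big)=e_i^\top He_j\qquad(i,j\le m).$$
This linear system is close to entrywise multiplication by $(s_i^{-1}+s_j^{-1})/2$. It is therefore solvable, with $\Gamma=O(\lambda)$. Set $\Sigma=\Sigma^0+\Gamma$.

For $k\le i,j\le m$, the perturbed projector satisfies $\Pi_kx_j=O(\lambda)$. Therefore
$$x_i^\top C_ky_j=x_i^\top(I-\Pi_k)(x_j+\Phi\Gamma y_j)=x_i\cdot x_j+x_i^\top\Phi\Gamma y_j+O(\lambda^2).$$
Apply first-order perturbation theory to the isolated eigenvalue $1$ of $\mathbf C_k$. In an orthonormal basis within $O(\lambda)$ of $\{(x_j,y_j)/\sqrt2\}_{j=k}^m$, the restriction of $\mathbf C_k$ to the perturbed spectral subspace is
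$$I+H|_{\{k,\dots,m\}}+O(\lambda^2).$$
On these indices, $H_j$ vanishes for $j<k$. Also $\lambda^2=o(\lambda_k)$, and $\lambda_j=o(\lambda_k)$ for $j>k$. The restriction is thus $I+\lambda_k(H_k+o(1))$.

For small $\lambda$, the top eigenvalue of $\mathbf C_k$ is therefore simple. For each unit eigenvector $e$ of $H_k$ with nonzero eigenvalue, $\mathbf C_k$ has eigenvectors within $O(1/n)$ of $(e,e)$ and $(e,-e)$. The top one is near $(b_k,b_k)$. Taking $\Sigma_n=\Sigma^0+\Gamma$, with $\lambda$ small enough in terms of $n$, proves (b). ∎

## B Proof of Lemma 6

Write $\sigma=\sigma_k$, $z=(u,v)=(u_k,v_k)$, $C=C_k$ and $\mathbf C=\mathbf C_k$. Put
$$\rho=\sigma_{k+1}/\sigma,\qquad\delta_n=\|\Sigma_n-S\|_2,\qquad d\tau=\sigma^pdt,$$
with $\sigma_{d+1}=0$ and $\tau=0$ at time $t_n$. Implied constants do not depend on $n$.

By the *$j$-truncated system* we mean equations (2) for the first $j$ singular triples, with all later singular values set to zero, including in $G$. It is a smooth autonomous system wherever $\sigma_1,\dots,\sigma_j$ are positive and distinct.

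**Step 1: the learned directions are stable.** Let $\xi$ denote the first $k-1$ triples, and let $Y=\sum_{i<k}\sigma_iu_iv_i^\top$. Since $(\Pi_k\Phi)^\top C=0$ and $C(\Pi_k\Phi)^\top=0$, the matrix $Y=\Pi_k\Phi$ gives an equilibrium $\xi_n$ of the $(k-1)$-truncated system.

Linearize at $\Sigma=S$, choosing signs so that $u_i=v_i=e_i$ at the equilibrium. Each entry of the upper left $(k-1)\times(k-1)$ block of $Y-\Phi$ decays at a positive rate. For $i<k\le j$, the remaining coordinates $x=e_j\cdot u_i$ and $y=e_j\cdot v_i$ satisfy
$$\dot x=s_i^{-p}(y-x),\qquad\dot y=s_i^{-p}\big(x-(s_j/s_i)\,y\big).$$
This system is stable because $s_j>s_i$. So $\xi_n$ is exponentially stable, uniformly for large $n$.

Let $D=\|\xi-\xi_n\|$, with $D=0$ if $k=1$. By hypothesis, $D(t_n)\to0$. For $i<k\le j$ we have $v_j^\top\Sigma_nv_i=O(D+\delta_n)$, and hence
$$G_{ij}=O(D),\qquad G_{ji}=O(D+\sigma\delta_n),\qquad\dot\xi=O(D+\sigma\delta_n).\tag{13}$$
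By (2), the true equation for $\xi$ differs from the truncated one by $O(\sigma^{2/L}D+\sigma\delta_n)$. Suppose that $D$ and $\sigma$ are below a small constant and that $\sigma$ is increasing. A quadratic Lyapunov function then gives
$$D(t)=O\big(e^{-c(t-t_n)}D(t_n)+\delta_n\sigma(t)\big).\tag{14}$$

**Step 2: the next direction emerges.** Let $\omega=u^0\cdot v^0>0$, and fix a small constant $h>0$. Consider the longest interval starting at $t_n$ on which

- $\sigma\le h$ and $D\le h$;
- $u^\top Cv\ge\omega/2$;
- each $\sigma_j$ with $j>k$ is within a factor of two of its initial value.

On this interval, $G=C+O(D+\sigma)$. For small $h$, the derivative $d\log\sigma/d\tau=LG_{kk}$ therefore lies between two positive constants. So $\sigma$ grows exponentially in $\tau$, and $\rho$ decays exponentially. Together with (14), this gives
$$\int\sigma\,d\tau=O(\sigma),\qquad\int(\rho^{2/L}+\rho^p)\,d\tau=o(1),\qquad\int(D+\sigma\delta_n)\,dt=o(1).\tag{15}$$
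The middle estimate uses $p>0$, that is, $L\ge3$. It implies $\int\sigma_{k+1}^p\,dt=o(1)$, so the later singular values change only by factors $1+o(1)$.

Equations (2) and (13) give
$$\frac{dz}{d\tau}=\mathbf Cz-(u^\top Cv)z+f,\qquad\|f\|=O\big(\sigma+\rho^{2/L}+\sigma^{-p}(D+\sigma\delta_n)\big).$$
By (15), $\int\|f\|\,d\tau=O(\sigma)+o(1)$.

Let $\mu=\|C\|_2$, and define
$$\tilde z=z\exp\int_0^\tau(u^\top Cv-\mu),\qquad\zeta=e^{\tau(\mathbf C-\mu I)}z(0).$$
Then $\tilde z'=(\mathbf C-\mu I)\tilde z+\tilde f$ with $\|\tilde f\|\le\|f\|$. Since $\mathbf C-\mu I$ is negative semidefinite, $\|\tilde z-\zeta\|\le\int\|f\|\,d\tau$.

The component of $\zeta$ along the top eigenvector is constant. It is bounded below, because $(u^0+v^0)\cdot b>0$. Thus
$$\big\|z-\sqrt2\,\zeta/\|\zeta\|\big\|=O(\sigma)+o(1).\tag{16}$$
The Rayleigh quotient of $\mathbf C$ at $\zeta$ is nondecreasing, and its initial value tends to $\omega$. So $u^\top Cv\ge\omega-O(h)-o(1)$. For small $h$ and large $n$, the interval can therefore end only at a time $\bar t_n$ when $\sigma=h$.

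The path $z$ has bounded length up to $\bar t_n$. Indeed, each coordinate of $\tilde z$ in an eigenbasis of $\mathbf C$ solves an equation $x'=-ax+g$ with $a\ge0$, so its variation is at most $|x(0)|+2\int|g|$. Also, $\|\tilde z\|$ is bounded below.

Split the interval at the time when $\sigma=\sqrt{\sigma(t_n)}$. Before that time, the error in (16) is $o(1)$. By Lemma 5(b), $\zeta$ stays within $o(1)$ of $\mathcal P_k\times\mathcal P_k$. Along a subsequence, this part of $z$, reparametrized by length, converges to a path in $\mathcal P_k\times\mathcal P_k$. The limit satisfies $u\cdot v\ge\omega$ and $(u+v)\cdot b>0$, and the latter inequality excludes $u=-b$ and $v=-b$.

At the splitting time, $\tau\ge c\log(1/\sigma(t_n))$, so $g_n\tau\to\infty$. From then until $\bar t_n$, equation (16) gives
$$\|z-(b,b)\|=O(\sigma)+o(1).\tag{17}$$

**Step 3: the direction is learned.** Shift $\tau$ so that it vanishes at $\bar t_n$. On bounded $\tau$-intervals, the later singular values tend to zero, so the first $k$ triples solve the $k$-truncated system up to an error $o(1)$.

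Along a subsequence, they converge locally uniformly on $(-\infty,0]$ to a solution for $\Sigma=S$. By (14), this solution has $Y=\Phi_{<k}$. The set $Y=\Phi_{<k}$ is invariant, and on it the $k$th triple obeys (8). By (17) and the exponential growth of $\sigma$, the limit is the orbit of $b$.

Along that orbit, $\sigma\le1/s_k$, which is smaller than all the learned singular values. The convergence therefore extends to bounded intervals of positive $\tau$, together with convergence of derivatives.

Let $t_n'$ correspond to $\tau=\tau_n$, where $\tau_n\to\infty$ sufficiently slowly. Then, on all of $[t_n,t_n']$, the length of $z$ is bounded, the variation of $\xi$ is $o(1)$, and $\int\sigma_{k+1}^p\,dt=o(1)$. By (17), the part of $z$ after the splitting time converges uniformly to the orbit. By Lemma 4(a), $\sum_{i\le k}\sigma_iu_iv_i^\top\to\Phi_{<k+1}$ at time $t_n'$.

**Step 4: the other directions are transported.** For $i<k$, we have $\int\|\dot u_i\|\,dt=o(1)$. For distinct $j,l>k$, the singular values stay separated, so (2) gives $u_l\cdot\dot u_j=O(\sigma_{k+1}^p)$, whose integral is also $o(1)$. The only remaining entries of the skew-symmetric matrix $U^\top\dot U$ are in row and column $k$. Hence
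$$\dot U=(\dot uu^\top-u\dot u^\top)U+E,\qquad\int_{t_n}^{t_n'}\|E\|\,dt=o(1),$$
and the same holds for $V$ and $v$.

Parametrize the frames by their total length, which is bounded. Along a subsequence, they converge uniformly and their derivatives converge weakly. The limits therefore satisfy (4) along the paths found in Steps 2 and 3.

Finally, the singular values $\sigma_j$ with $j>k$ have changed only by factors $1+o(1)$. So $W_n(t_n')$ is at stage $k+1$. ∎
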